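\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\DW}{D_{\mathrm{WZ}}}
\newcommand{\DP}{D_{\mathrm{par}}}
\newcommand{\Inf}{\mathrm{Inf}}
\begin{document}
\title{The High-Rate Threshold for Efficient Wyner--Ziv Coding under Hamming Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how closely polynomial-time schemes can approach the Wyner--Ziv (WZ) limit under Hamming distortion, when the finite alphabets and the side information channel are part of the input.
In the first part, we show that if distortion $D$ is achievable at rate $R$, even by an encoder that sees the side information, then distortion $D\ln(e/D)$ is achievable at rate $R+2$ with a WZ test channel computed in polynomial time. An efficient limited-delay scheme gives the same guarantee, up to any fixed $\epsilon$, on every long enough individual sequence, against all block codes of a fixed length.
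In the second part, we prove that this is optimal as $R$ grows. For fixed rational $D\in(0,1)$ and every large fixed $R$, it is NP-hard to distinguish sources whose WZ distortion at rate $R$ is at most $D$ from sources for which it is at least $D\ln(e/D)-O(\log R/R)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the same high-rate limit holds for efficient schemes of any delay on sequences of polynomial length. We also find the threshold when the rate is multiplied by any constant.
Finally, we show that the approximation threshold of the Lagrangian cost is $e/(e-1)$, up to the cost of a constant number of bits, and that for general distortion measures it is NP-hard to distinguish distortion near $0$ from distortion near $1$, even with any constant-factor increase of the rate.
\end{abstract}

\section{Introduction}
An encoder observes a sequence $x_1,\ldots,x_n$ over a finite alphabet $\cX$ and describes it using $R$ bits per symbol. The decoder also observes $y_1,\ldots,y_n$, the response of a known discrete memoryless channel (DMC) to this sequence, and has to reconstruct the source with small distortion. For memoryless sources, the best performance is the distortion-rate function $\DW(R)$ of Wyner and Ziv \cite{WZ}. For individual sequences, Merhav and Ziv \cite{MZ} gave a universal scheme, based on a search over block codes.

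On-line coding of individual sequences was developed by Linder and Lugosi \cite{LL} and by Weissman and Merhav \cite{WM}. Efficient schemes without side information appear in \cite{GLL,GN}. Reani and Merhav \cite{RM}, whose work is our starting point, sought efficient schemes with side information. Their schemes compete with a small set of scalar encoders, or with all partitions of an ordered alphabet into intervals. They point out that good WZ encoders need not have this form, and that the full set of encoders is exponentially large in $|\cX|$. This raises the question studied here: what can be guaranteed against \emph{all} WZ codes in time polynomial in the alphabet size?

The same difficulty arises in computing $\DW(R)$. The ordinary and conditional rate-distortion functions are convex programs of polynomial size, but the Blahut--Arimoto algorithm for the WZ problem \cite{DYW} runs over exponentially many decoding strategies. Designing a zero-error scalar code amounts to graph coloring \cite{Wit}. That obstacle disappears once delay and a vanishing error probability are allowed, since the optimal rate is then $H(X|Y)$ \cite{SW}. For other quantities, Barman and Fawzi \cite{BF} found the approximation threshold of one-shot channel coding. Bruno and Vaccaro recently proved that Wyner's common information \cite{BV1} and the information bottleneck \cite{BV2} are NP-hard to compute, with gaps that shrink as the alphabet grows. On the positive side, Zamir \cite{Zam} bounded the gap between the WZ and the conditional rate-distortion functions by half a bit for squared error, and by about $0.22$ bit for binary sources under Hamming distortion. We know of no earlier approximation threshold for the WZ function.

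In the first part of this paper, we construct a set of only $\lceil\log|\cX|\rceil+1$ encoders, each of which extracts a few parity bits from every symbol. Time-sharing among them, followed by binning, attains distortion $D\ln(e/D)$ at rate $R+2$ whenever an encoder that sees the side information attains $D$ at rate $R$. The argument allows dependence inside a block, and so it yields a scheme for individual sequences that competes with all block codes of a fixed length.

In the second part, we show that improving on $D\ln(e/D)$ by a constant is NP-hard at high rates. The price of efficiency is thus $D\ln(1/D)$, which reaches $1/e$ at $D=1/e$, and delay does not remove it. The upper and lower bounds differ by $O(\log R/R)$. We do not determine the threshold at a fixed small rate.

Several ideas are borrowed. Comparing a simple test channel with the conditional rate-distortion function follows \cite{Zam}. The distribution of the number of parity bits is that of the randomized ski-rental strategy \cite{KMMO}. The reduction starts from the 2-to-1 Games Theorem \cite{DKKMS,KMS} and follows the long-code method of \cite{KKMO}. That method does not suffice by itself, for two reasons: (i) it controls deterministic assignments, whereas the WZ auxiliary variable is arbitrary; (ii) it controls a collision probability, whereas we need a conditional mutual information. Lemma~\ref{lem:round} overcomes both by correlated sampling \cite{KT,Hol}.

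Section 2 contains the definitions and the main results. In Section 3, we construct the encoders and the on-line scheme. Section 4 proves the lower bounds. Section 5 treats the Lagrangian cost and general distortion measures.

\section{Definition of an Efficient On-line WZ Scheme}
We write $a^n$ for $a_1,\ldots,a_n$ and $[m]$ for $\{1,\ldots,m\}$. Information is measured in bits, and $\log$ is to base 2. All alphabets are finite. Sources and channels are given as tables of rational numbers, and their \emph{size} is the bit length of the table. Until Subsection 5.2, the distortion is $\rho(x,\hat x)=1\{x\ne\hat x\}$.

For a source $P_{XY}$, define
\begin{align}
\DW(R)&=\min\{\E\rho(X,d(U,Y)):\ U-X-Y,\ I(X;U|Y)\le R\},\\
D_{X|Y}(R)&=\min\{\E\rho(X,\hat X):\ I(X;\hat X|Y)\le R\}.
\end{align}
The first minimum is over test channels $P_{U|X}$ and decoders $d$. The second is over $P_{\hat X|XY}$, and corresponds to an encoder that sees $Y$. Clearly $D_{X|Y}\le\DW$. By the converse in \cite{WZ}, every code of rate $R$ for the memoryless source $P_{XY}$, with side information at the decoder only, has expected distortion at least $\DW(R)$.

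A \emph{scheme of rate $R$} is a pair of randomized algorithms, both of which are given $n$ and the DMC $P_{Y|X}$. The encoder maps $x^n$ to one of at most $2^{nR}$ messages. The decoder maps the message and $y^n$ to $\hat x^n$. The distortion on $x^n$ is
\begin{equation}
\Delta(x^n)=\frac1n\sum_{i=1}^n\E\rho(x_i,\hat x_i),
\end{equation}
with the expectation over the DMC and the randomization. The scheme is \emph{efficient} if both algorithms run in time polynomial in $n$ and the size of the DMC. Our lower bound permits shared randomness and unlimited delay. Our scheme uses randomness only at the encoder, and codes segments of length $l$ one after another at a fixed rate. Its delay, in the sense of \cite{RM}, is therefore at most $2l$.

\subsection{Definition of the reference sets}
A block code of length $k$ and rate $R$ consists of an encoder $\phi:\cX^k\times\cY^k\to[M]$, with $M\le2^{kR}$, and a decoder $d:[M]\times\cY^k\to\cX^k$. It is applied to consecutive blocks, and we assume that $k$ divides $n$. Let $\mathcal F_k(R)$ be the set of all such codes. Let $\mathcal F_k^{WZ}(R)$ be the subset in which $\phi$ does not depend on the side information. The fixed-rate scalar codes of \cite{RM} belong to $\mathcal F_1^{WZ}(R)$. We denote by $\Delta^*_{k,R}(x^n)$ the smallest distortion on $x^n$ of a code in the larger set $\mathcal F_k(R)$.

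\subsection{Definition of the threshold function}
For a rate multiplier $c>0$ and $D\in[0,1]$, let
\begin{equation}
\psi_c(D)=\begin{cases}
1-c\,(1-D+D\ln D)&\text{if } c(1-D)\le1,\\[2pt]
cD\ln\dfrac{c}{c-1}&\text{otherwise.}
\end{cases}
\label{psi}
\end{equation}
In particular, $\psi_1(D)=D\ln(e/D)$. We use two other expressions:
\begin{align}
\psi_c(D)&=\inf\{1-c(1-e^{-t})+ctD:\ t\ge0,\ c(1-e^{-t})\le1\},\label{psimin}\\
\psi_c(D)&=\max_{D\le a\le1}\Big\{a-c\Big(a-D-D\ln\frac aD\Big)\Big\},\qquad 0<D<1.\label{psimax}
\end{align}
Both follow by differentiation. In the first case of (\ref{psi}), the optimizers are $t=\ln(1/D)$ and $a=1$. In the second, they are $t=\ln\frac c{c-1}$ and $a=\frac{cD}{c-1}$.

By (\ref{psimin}), $\psi_c$ is nonnegative, nondecreasing and concave. By (\ref{psimax}), $|\psi_c-\psi_{c'}|\le|c-c'|$. Also, $\psi_c(D)>D$ for $0<D<1$, because the expression in (\ref{psimax}) has value $D$ and derivative $1$ at $a=D$.

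\subsection{Main results}
\begin{theorem}\label{th:single}
A deterministic polynomial-time algorithm, given $P_{XY}$, finds $\lceil\log|\cX|\rceil+1$ scalar encoders $U_j=U_j(X)$ and decoders for them, with distortions $p_j$, that have the following property. Let $\DP(R')$ be the least distortion obtained at rate at most $R'$ by time-sharing the points $(H(U_j|Y),p_j)$. Then for all $R\ge0$ and $c>0$, with $R'=c(R+1)+1$,
\begin{equation}
\DW(R')\le\DP(R')\le\psi_c(D_{X|Y}(R))\le\psi_c(\DW(R)).
\end{equation}
\end{theorem}

\begin{theorem}\label{th:scheme}
Fix $k\ge1$, $\epsilon\in(0,1)$ and a rational $R_0>1$. There is an efficient scheme of rate $R_0$, with segment length $l=O(|\cX|^k\log|\cX|)$ and running time linear in $n$, such that for every DMC, every $x^n$ and every $R\ge0$,
\begin{equation}
\Delta(x^n)\le\psi_c\big(\Delta^*_{k,R}(x^n)\big)+\epsilon+\frac ln,\qquad c=\frac{R_0-1}{R+1}.
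\end{equation}
The degree of the running time, as a polynomial in the size of the DMC, depends on $k$ and $\epsilon$.
\end{theorem}

Since $\psi_c$ is Lipschitz in $c$, the guarantees at rate exactly $cR>1$ hold with $\psi_c+\frac{c+1}{R+1}$ in place of $\psi_c$. The next two theorems match this.

\begin{theorem}\label{th:hard}
Fix rational $c>0$ and $D\in(0,1)$. There is a constant $C$ such that, for every sufficiently large fixed $R$, it is NP-hard to distinguish sources with $\DW(R)\le D$ from sources with
\begin{equation}
\DW(cR)\ge\psi_c(D)-C\,\frac{\log R}{R}.
\end{equation}
All sources produced by the reduction satisfy $D_{X|Y}(R)\le D$.
\end{theorem}

\begin{theorem}\label{th:oper}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix rational $c>0$, $D\in(0,1)$ and $\epsilon>0$. For every sufficiently large $R$ there is a $k$ such that no efficient scheme of rate $cR$, whatever its delay, has the following property. For every DMC, and every $n$ above some fixed polynomial in its size, $\Delta(x^n)\le\psi_c(D)-\epsilon$ whenever some code in $\mathcal F^{WZ}_k(R)$ has distortion at most $D$ on $x^n$.
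\end{theorem}

\noindent\textbf{Remark.} By convexity, $\DW(R+r)\ge\DW(R)-r/R$, so a constant number of extra bits does not affect Theorem~\ref{th:hard}. Since $\psi_c(D)>D$ for every $c$, that theorem also shows that the WZ \emph{rate} at a fixed rational distortion in $(0,1)$ is NP-hard to approximate within any constant factor. Its last sentence shows, with no complexity assumption, that the inequality $\DW(R+2)\le\psi_1(D_{X|Y}(R))$ is sharp as $R\to\infty$.

\section{Efficient implementation with parity encoders}
\subsection{Definition of the set of encoders}
Let $X^k\in\cX^k$ and $Y$ have an arbitrary joint distribution. Identify $\cX$ with a subset of $\F_2^L$, where $L=\lceil\log|\cX|\rceil$. We choose parity bits greedily in rounds $j=1,\ldots,L$. Each round has one step for each position $i=1,\ldots,k$.

At such a step, let $S$ consist of $Y$ and all the bits chosen so far. Let $X_i'$ be a conditionally independent copy of $X_i$ given $S$. Choose the lexicographically first $h\in\F_2^L$ that maximizes
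\begin{equation}
\Pr\{\langle h,X_i\rangle\ne\langle h,X_i'\rangle\},
\label{greedy}
\end{equation}
and add the bit $\langle h,X_i\rangle$. There are fewer than $2|\cX|$ candidates $h$, so the construction takes time polynomial in the size of the joint distribution.

Let $U_j$ be the $kj$ bits of the first $j$ rounds, with $U_0$ empty. Put $H_j=H(U_j|Y)/k$. Let $p_j$ be the error probability of the maximum a posteriori (MAP) estimate of $X_i$ from $(U_j,Y)$, averaged over $i$. It is nonincreasing in $j$.

As long as $X_i$ is not a function of $S$, the maximum in (\ref{greedy}) is positive. The chosen $h$ is then outside the span of the earlier choices for position $i$. Hence $p_L=0$. For $j>L$ we set $U_j=U_L$.

\begin{lemma}\label{lem:profile}
For all $j\ge1$,
\begin{equation}
p_j\le H_j-H_{j-1}\le1.\label{incr}
\end{equation}
Suppose that $\hat X^k$ satisfies $I(X^k;\hat X^k|Y)\le kR$ and $\frac1k\sum_i\Pr\{X_i\ne\hat X_i\}\le D$. Then for all $j\ge0$,
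\begin{equation}
H_j\le R+1+jD.\label{line}
\end{equation}
\end{lemma}
\begin{proof}
It suffices to treat $j\le L$. The average of (\ref{greedy}) over all $h$ is $\frac12\Pr\{X_i\ne X_i'\}$. A bit that equals $1$ with probability $p$ has entropy at least $4p(1-p)$, which is twice the probability that two independent copies differ. The chosen bit therefore satisfies
\[
H(\langle h,X_i\rangle|S)\ge\Pr\{X_i\ne X_i'\}=1-\E\sum_xP_{X_i|S}(x|S)^2\ge1-\E\max_xP_{X_i|S}(x|S).
\]
In round $j$, $S$ is a function of $(U_j,Y)$. So the right side is at least the MAP error for $X_i$ given $(U_j,Y)$. Summing over the round gives the first inequality in (\ref{incr}). The second holds because a round adds $k$ bits.

For (\ref{line}), write $kH_j=I(U_j;\hat X^k|Y)+H(U_j|\hat X^k,Y)$. The first term is at most $kR$. Given $\hat X_i$, the $j$ bits of position $i$ can be described by stating whether $X_i=\hat X_i$, and listing them if not. So the second term is at most $k(1+jD)$.
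\end{proof}

\subsection{Choosing the number of parity bits}
By Lemma~\ref{lem:profile}, the distortion is bounded by the slope of a curve that lies below a line of slope $D$. We exploit this by stopping at a random point of the curve.

\begin{lemma}\label{lem:mix}
Let $R$ and $D$ be as in Lemma~\ref{lem:profile}, let $c>0$, and put $R'=c(R+1)+1$. For all $\delta\ge0$,
\begin{equation}
\min_{0\le j\le L}(p_j+\delta H_j)\le\psi_c(D)+\delta R'.\label{lagr}
\end{equation}
Consequently, some distribution $\lambda$ on $\{0,\ldots,L\}$ satisfies $\sum_j\lambda_jH_j\le R'$ and $\sum_j\lambda_jp_j\le\psi_c(D)$.
\end{lemma}
\begin{proof}
The case $\delta=0$ follows from $p_L=0$. Let $\delta>0$, and let $t$ be feasible in (\ref{psimin}). Let $G$ be the piecewise linear function with $G(j)=H_j$, so that $G(0)=0$. By Lemma~\ref{lem:profile}, for $\tau\ge0$,
\[
G(\tau)\le R+1+\tau D,\qquad H_{\lceil\tau\rceil}\le G(\tau)+1,
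\]
and $p_{\lceil\tau\rceil}\le G'(\tau)$ when $\tau$ is not an integer.

Draw $\tau$ with density $c\delta e^{\delta\tau-t}$ on $(0,t/\delta)$, and put the remaining mass $\pi_0=1-c(1-e^{-t})\ge0$ at $0$. Then
\begin{align*}
\E[p_{\lceil\tau\rceil}+\delta H_{\lceil\tau\rceil}]
&\le\pi_0+\delta+\int_0^{t/\delta}\big(G'(\tau)+\delta G(\tau)\big)\,c\delta e^{\delta\tau-t}\,d\tau\\
&=\pi_0+\delta+c\delta\,G(t/\delta)\\
&\le\pi_0+ctD+\delta R'.
\end{align*}
The equality holds because the integrand is the derivative of $c\delta G(\tau)e^{\delta\tau-t}$. Taking the infimum over $t$ proves (\ref{lagr}). By linear programming duality, the minimum of $\sum_j\lambda_jp_j$ subject to $\sum_j\lambda_jH_j\le R'$ equals $\max_{\delta\ge0}[\min_j(p_j+\delta H_j)-\delta R']$. This gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:single}]
Apply Lemma~\ref{lem:mix} with $k=1$ and with $\hat X$ attaining $D_{X|Y}(R)$. This gives the middle inequality. For the first, draw $j$ from a time-sharing distribution $\lambda$, independently of $(X,Y)$. Then $U=(j,U_j)$ is a WZ test channel with $I(X;U|Y)=\sum_j\lambda_jH_j$. The last inequality holds because $\psi_c$ is nondecreasing.
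\end{proof}

\subsection{An on-line scheme for individual sequences}
We use the following form of Slepian--Wolf binning \cite{SW}.

\begin{lemma}\label{lem:bin}
Let each of $(Z_1,Y_1),\ldots,(Z_m,Y_m)$ have distribution $P_{ZY}$, with $Z\in\F_2^r$. Suppose that the variables $-\log P_{Z|Y}(Z_i|Y_i)$ have pairwise nonpositive covariances. Let $\eta>0$, and let $N_1\ge m(H(Z|Y)+\eta)$ and $N_2\ge0$ be integers. Let $\Phi$ be an independent uniform binary matrix with $N_1+N_2$ rows and $mr$ columns. Consider the decoder that looks for a unique $z^m$ with
\[
\Phi z^m=\Phi Z^m,\qquad\prod_iP_{Z|Y}(z_i|Y_i)\ge2^{-N_1}.
\]
It fails to recover $Z^m$ with probability at most $(r+3)^2/(m\eta^2)+2^{-N_2}$.
\end{lemma}
\begin{proof}
The variable $-\log P_{Z|Y}(Z|Y)$ exceeds $r+z$ with probability at most $2^{-z}$. Its second moment is thus at most $(r+\sqrt2/\ln2)^2\le(r+3)^2$. By Chebyshev's inequality, $Z^m$ violates the second condition with probability at most $(r+3)^2/(m\eta^2)$. At most $2^{N_1}$ sequences satisfy that condition, and each wrong one satisfies the first with probability $2^{-N_1-N_2}$.
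\end{proof}

If $R_0\ge L$, the source is sent uncoded, so assume $R_0<L$. Put
\[
\theta=1/\lceil8/\epsilon\rceil,\qquad J_0=\min\{L,\lceil R_0/\theta\rceil\}.
\]
Let $m$ be the least power of two with $m\ge4\theta^{-5}$. A segment consists of $N$ blocks of length $k$, so $l=kN$. Here $N\ge mJ_0/\theta$ is a power of two, specified below. We index the blocks by the field $\F_N$.

\medskip
\noindent\emph{Formal description of the on-line algorithm.} For each segment:
\begin{enumerate}
\item Let $X^k$ have the empirical distribution of the $N$ blocks, and let $Y$ be the response of the DMC to $X^k$. Compute the encoders $U_j$, the errors $p_j$, and rational numbers $\bar H_j\in[H_j,H_j+\theta]$.
\item Find a distribution $\lambda$ on $\{0,\ldots,J_0\}$ that minimizes $\sum_j\lambda_jp_j$ subject to $\sum_j\lambda_j\bar H_j\le R_0+\theta$.
\item Reorder the blocks by a uniformly random affine permutation of $\F_N$, and cut the result into $N/m$ groups of $m$ blocks.
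\item In a fixed order, assign level $j$ to $\lfloor(1-4\theta)\lambda_jN/m\rfloor$ groups, for each $j\ge1$. Assign level $0$ to the rest.
\item For each $j\ge1$, draw a matrix $\Phi_j$ as in Lemma~\ref{lem:bin}, with $r=kj$, $N_1=\lceil mk(\bar H_j+\theta R_0)\rceil$ and $N_2=\lceil\log(1/\theta)\rceil$.
\item Send a header containing the empirical distribution, the permutation and the matrices. For each group of level $j\ge1$, send the product of $\Phi_j$ with the $m$ values of $U_j$ in that group. Pad to $\lfloor lR_0\rfloor$ bits.
\item The decoder repeats the deterministic steps 1, 2 and 4. It decodes the values of $U_j$ in each group as in Lemma~\ref{lem:bin}, and applies the MAP estimate in each block.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{th:scheme}]
\emph{Rate.} The header has $O(|\cX|^k\log N+m^2k^2L^3)$ bits. We can choose $N=O(|\cX|^k\log|\cX|)$ so that this is at most $\theta l$. A group of level $j\ge1$ uses $N_1+N_2\le mk(\bar H_j+2\theta R_0)$ bits. All groups together use at most
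\[
(1-4\theta)\,l\,(R_0+\theta+2\theta R_0)\le(1-\theta)lR_0
\]
bits. The total is at most $lR_0$.

\emph{Value of the linear program.} Fix a code in $\mathcal F_k(R)$, and let $D$ be its distortion on the segment. Its output on $(X^k,Y)$ satisfies the hypothesis of Lemma~\ref{lem:profile}. Since $c(R+1)+1=R_0$, Lemma~\ref{lem:mix} gives a distribution $\lambda'$ with rate at most $R_0$ and distortion at most $\psi_c(D)$.

If $J_0<L$, move the mass of $\lambda'$ above $J_0$ to $J_0$. This does not increase the rate. By (\ref{incr}), $H_j\ge J_0p_{J_0}$ for $j\ge J_0$, so the distortion increases by at most $\sum_j\lambda'_jH_j/J_0\le\theta$. Hence the distribution in step 2 satisfies $\sum_j\lambda_jp_j\le\psi_c(D)+\theta$.

\emph{Distortion.} Each position in a group holds a uniformly random block. Any two positions hold a uniformly random pair of distinct blocks, and the channel outputs are independent given the blocks. The covariance condition of Lemma~\ref{lem:bin} therefore holds, as for sampling without replacement. Take $\eta=k\theta R_0$, and note that $kj+3\le2kR_0/\theta$ for $j\le J_0$. Each group then fails with probability at most $4/(m\theta^4)+\theta\le2\theta$.

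The fraction of groups at level $j\ge1$ is at most $\lambda_j$. The fraction at level $0$ is at most $\lambda_0+4\theta+mJ_0/N\le\lambda_0+5\theta$. So the expected distortion on the segment is at most $\psi_c(D)+8\theta\le\psi_c(D)+\epsilon$. An incomplete last segment is reconstructed arbitrarily, at a cost of at most $l/n$. Averaging over the segments, and using that $\psi_c$ is concave and nonnegative, gives the bound.

\emph{Complexity.} Decoding a group examines at most $2^{mkL}\le(2|\cX|)^{mk}$ sequences, and $m$ depends only on $\epsilon$. All other steps take polynomial time per segment.
\end{proof}

\section{Lower bounds for efficient schemes}
We first construct a triple $(W,A,B)$, in which $A$ consists of $J$ random bits and $W$ and $B$ are two kinds of side information. It will be hard to tell whether $A$ can be described to a decoder holding $W$ by a description that is cheap to send to a decoder holding $B$. We then build the source from this triple.

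\subsection{Representation of a 2-to-1 game by side information}
A \emph{2-to-1 game} is a bipartite multigraph with a rational probability distribution on its edges. Each edge $\xi$, from a left vertex $\alpha$ to a right vertex $\beta$, carries a map $\pi_\xi:[2m]\to[m]$ under which every point has two preimages. A labeling $\ell$ gives left vertices labels in $[2m]$ and right vertices labels in $[m]$. It satisfies $\xi$ if $\pi_\xi(\ell(\alpha))=\ell(\beta)$. The \emph{value} of the game is the largest probability that a labeling satisfies a random edge.

\begin{fact}[2-to-1 Games Theorem \cite{DKKMS,KMS}]\label{f:games}
For every $\gamma\in(0,\frac12)$ there is an $m$ for which it is NP-hard to distinguish games of value at least $1-\gamma$ (YES instances) from games of value at most $\gamma$ (NO instances).
\end{fact}

Let $\Omega$ be a finite vector space over $\F_2$, with the uniform distribution, and let $F:\Omega^m\to[0,1]$. The \emph{degree} of a character of $\Omega^m$ is the number of the $m$ coordinates on which it depends. Let $\Inf_i^{\le d}(F)$ be the sum of the squared Fourier coefficients of $F$ over the characters of degree at most $d$ that depend on coordinate $i$. This quantity is convex in $F$ and at most $1$, and its sum over $i$ is at most $d$.

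Let $\mathbb S_\varrho(F)=\E F(\omega)F(\omega')$. Here $\omega$ is uniform, and each $\omega_i'$, independently, copies $\omega_i$ with probability $\varrho$ and is otherwise drawn afresh.

\begin{fact}[{\cite[Theorem 4.4]{MOO}}]\label{f:moo}
For every $\Omega$, $\varrho\in(0,1)$ and $\eta>0$, there are $\tau\in(0,1)$ and $d\ge1$, independent of $m$, such that the following holds. If $F:\Omega^m\to[0,1]$ and $\Inf_i^{\le d}(F)\le\tau$ for all $i$, then
\[
\mathbb S_\varrho(F)\le(\E F)^{2/(1+\varrho)}+\eta.
\]
\end{fact}
In \cite{MOO}, the first term is the noise stability of a Gaussian half-space of measure $\E F$. By Gaussian hypercontractivity, that is at most $(\E F)^{2/(1+\varrho)}$.

\begin{lemma}\label{lem:gadget}
Fix $J\ge1$, and let $Q=2^J$. For small enough $\gamma$, a game as in Fact~\ref{f:games} can be converted in polynomial time into a joint distribution of $(W,A,B)$, with $A$ uniform on $\F_2^J$ and independent of $W$, such that:
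\begin{enumerate}
\item For a YES instance, some function $\sigma$ satisfies $H(A+\sigma(W)\,|\,B)\le\log J+4$.
\item For a NO instance, every function $\sigma$ with values in $\F_2^J$ satisfies
\begin{equation}
\E\big[\Pr\{A=\sigma(W)|B\}^2\big]\le4/Q^2.\label{coll}
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $K=2J$ and $\Omega=\F_2^J\times\F_2^J$. Take $\tau$ and $d$ from Fact~\ref{f:moo}, with $\varrho=1/K$ and $\eta=Q^{-2}$. Let $\gamma\le\min\{1/J,\ \tau^2/(16dQ^2)\}$.

\emph{Construction.} Draw an edge $\xi$, with ends $\alpha$ and $\beta$, and an independent uniform $g\in(\F_2^J)^{2m}$. Put
\[
A=g_1,\qquad W=\big(\alpha,\ (g_r+g_1)_{r\in[2m]}\big).
\]
Then $A$ is uniform and independent of $W$, and $(W,A)$ is equivalent to $(\alpha,g)$.

Define $g^\xi\in\Omega^m$ by $g_i^\xi=(g_r,g_{r'})$, where $r<r'$ are the preimages of $i$ under $\pi_\xi$. Form an $m\times K$ table $\Gamma$ over $\Omega$ as follows. In row $i$, place $g_i^\xi$ at an independent uniform position $\kappa_i\in[K]$. Fill all other positions independently and uniformly. Put $B=(\beta,\Gamma)$.

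Equivalently, $\xi$, $\Gamma$ and $\kappa$ are independent, $\Gamma$ and $\kappa$ are uniform, and $g$ is defined by $g_i^\xi=\Gamma_{i,\kappa_i}$. Since $m$ and $J$ are constants, the joint distribution can be tabulated in polynomial time.

\emph{YES instances.} Let $\ell$ be a labeling of value at least $1-\gamma$. The variable $Z=g_{\ell(\alpha)}$ has the form $A+\sigma(W)$. If $\xi$ is satisfied, then $Z$ is one of the $2K$ vectors in row $\ell(\beta)$ of $\Gamma$. Hence
\[
H(Z|B)\le1+\log(2K)+\gamma J\le\log J+4.
\]

\emph{NO instances.} Fix $\sigma$, and let $f_\alpha(g)=1\{A=\sigma(W)\}$. This function has mean $1/Q$. Define $f_\xi$ on $\Omega^m$ by $f_\xi(g^\xi)=f_\alpha(g)$, and let $F_\beta=\E[f_\xi|\beta]$. By the equivalent description,
\[
\Pr\{A=\sigma(W)|B\}=\E_\kappa F_\beta(\Gamma_{1,\kappa_1},\ldots,\Gamma_{m,\kappa_m}).
\]
Two independent positions in a row coincide with probability $1/K$, and otherwise hold independent entries. So the left side of (\ref{coll}) equals $\E_\beta\mathbb S_{1/K}(F_\beta)$.

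Call $\beta$ \emph{influential} if $\Inf_i^{\le d}(F_\beta)>\tau$ for some $i$. For every other $\beta$, Fact~\ref{f:moo} gives
\[
\mathbb S_{1/K}(F_\beta)\le Q^{-2}Q^{2/K}+Q^{-2}=3Q^{-2}.
\]
Since $\mathbb S_{1/K}(F_\beta)\le1$ always, it remains to show that $\beta$ is influential with probability at most $Q^{-2}$.

Label each influential $\beta$ by such an $i$. Label each $\alpha$ by a uniform element of $\{r:\Inf_r^{\le2d}(f_\alpha)\ge\tau/4\}$, a set of size at most $8d/\tau$. Choose all undefined labels arbitrarily.

Condition on an influential $\beta$ with label $i$. By convexity, $\E[\Inf_i^{\le d}(f_\xi)|\beta]>\tau$, so $\Inf_i^{\le d}(f_\xi)\ge\tau/2$ with probability at least $\tau/2$. A character counted in $\Inf_i^{\le d}(f_\xi)$ has degree at most $2d$ as a function of $g$, and depends on one of the two preimages of $i$. For such an edge, some $r\in\pi_\xi^{-1}(i)$ therefore has $\Inf_r^{\le2d}(f_\alpha)\ge\tau/4$, and the edge is satisfied with probability at least $\tau/(8d)$. Thus
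\[
\frac{\tau^2}{16d}\Pr\{\beta\text{ is influential}\}\le\gamma,
\]
and the choice of $\gamma$ completes the proof.
\end{proof}

\subsection{From functions to general auxiliary variables}
The bound (\ref{coll}) concerns only deterministic functions. We now show that it controls every test channel, on any output alphabet.

\begin{lemma}\label{lem:round}
Let $A$ be uniform on $Q$ values and independent of $W$. Suppose that (\ref{coll}) holds for every $\sigma$. Then every $U$ with $U-(W,A)-B$ satisfies
\begin{equation}
I(U;B)\le I(U;W)+6.
\end{equation}
\end{lemma}
\begin{proof}
In this proof, $X=(W,A)$, $x=(w,a)$ and $x'=(w',a')$. Draw independent pairs $(u_i,r_i)$, $i=1,2,\ldots$, uniformly from $\mathcal U\times[0,1]$. Say that $w$ accepts pair $i$ if $r_i<P(u_i|w)$. Let $u(w)$ be the value $u_i$ in the first pair that $w$ accepts. Looking at the first pair accepted by at least one of $w$ and $w'$, we get
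\begin{equation}
\Pr\{u(w)=u(w')=u\}\ge\frac{\min\{P(u|w),P(u|w')\}}{\sum_v\max\{P(v|w),P(v|w')\}}\ge\frac{\min\{P(u|w),P(u|w')\}}2.\label{cs}
\end{equation}

Fix the pairs, and put $F(x)=P_{A|WU}(a|w,u(w))$. Draw a function $\sigma$ with $\Pr\{\sigma(w)=a\}=F(w,a)$. By (\ref{coll}) and Jensen's inequality over $\sigma$,
\[
\E\big[\E[F(X)|B]^2\big]\le4/Q^2.
\]
Now expand the square and average over the pairs. Since $P(a|w)=1/Q$, Bayes' rule gives $P(a|w,u)=P(u|x)/(Q\,P(u|w))$. With (\ref{cs}), and omitting terms whose numerator is zero, this yields
\begin{equation}
\sum_{b,x,x',u}P(b)P(x|b)P(x'|b)\,\frac{P(u|x)P(u|x')}{\max\{P(u|w),P(u|w')\}}\le8.\label{eight}
\end{equation}

Let $W'$ be a conditionally independent copy of $W$ given $(U,B)$, and put
\[
\Lambda=\frac{P_{U|B}(U|B)}{P_{U|W}(U|W)},\qquad\Lambda'=\frac{P_{U|B}(U|B)}{P_{U|W}(U|W')}.
\]
The Markov condition gives $P(x|b)P(u|x)=P(u|b)P(x|u,b)$. So the left side of (\ref{eight}) equals $\E\min\{\Lambda,\Lambda'\}$. For $z>0$, the inequalities of Jensen and Markov give
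\[
\Pr\{\Lambda\ge z\}^2\le\E\big[\Pr\{\Lambda\ge z|U,B\}^2\big]=\Pr\{\min\{\Lambda,\Lambda'\}\ge z\}\le8/z.
\]
Thus $\Pr\{\log\Lambda\ge3+y\}\le2^{-y/2}$, and
\[
I(U;B)-I(U;W)=\E\log\Lambda\le3+\int_0^\infty2^{-y/2}\,dy=3+\frac2{\ln2}<6.\qedhere
\]
\end{proof}

\subsection{Definition of the source}
Fix integers $J\ge1$ and $\nu\ge2$, and a rational $a\in(0,1]$. Take $(W,A,B)$ from Lemma~\ref{lem:gadget}, and write $A=(A_1,\ldots,A_J)$. Let $V$ be an independent uniform string of $\nu$ bits. The source symbol is
\[
X=(V,W,A).
\]
The channel draws an independent state $T\in\{0,1,\ldots,J,\infty\}$, with
\begin{gather*}
\Pr\{T=0\}=1-a,\qquad\Pr\{T=j\}=\frac a\nu\Big(1-\frac1\nu\Big)^{j-1}\quad(j\in[J]),\\
\Pr\{T=\infty\}=q:=a\Big(1-\frac1\nu\Big)^J.
\end{gather*}
The side information is $Y=(T,Y_T)$, where
\[
Y_j=(V,W,A_{j+1},\ldots,A_J)\quad(0\le j\le J),\qquad Y_\infty=B.
\]
In a finite state $j$, the decoder lacks exactly $j$ bits. The law of $T$ is chosen so that
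\begin{equation}
\Pr\{T\ge j\}=\nu\Pr\{T=j\},\qquad j\in[J].\label{hazard}
\end{equation}
Let
\begin{equation}
R_1=\sum_{j=1}^Jj\Pr\{T=j\}=\sum_{j=1}^J\big(\Pr\{T\ge j\}-q\big)=\nu(a-q)-Jq.\label{R1}
\end{equation}
An encoder that sees $Y$ can send the missing bits in the finite states, and nothing in state $\infty$. Hence $D_{X|Y}(R_1)\le q$ for every game.

\begin{lemma}\label{lem:source}
For a YES instance, there are a function $Z$ of $X$ and a decoder $d$ with
\begin{equation}
H(Z|Y)\le R_1+\log J+4,\qquad\Pr\{d(Z,Y)\ne X\}\le q.\label{yes}
\end{equation}
Here $Z\in\F_2^J$. For a NO instance, every $U-X-Y$ and every decoder $d$, with $\Delta=\Pr\{d(U,Y)\ne X\}$, satisfy
\begin{equation}
I(X;U|Y)\ge\nu(a-\Delta)-\log(J+1)-7.\label{no}
\end{equation}
\end{lemma}
\begin{proof}
For a YES instance, take $Z=A+\sigma(W)$ from Lemma~\ref{lem:gadget}. In a finite state $j$, we have $H(Z|Y_j)=j$, and $(Z,Y_j)$ determines $X$. In state $\infty$, we have $H(Z|B)\le\log J+4$. This proves (\ref{yes}).

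For a NO instance, generate $U$ from $X$ with randomness independent of everything else. Put $I_j=I(X;U|Y_j)$ and $s_j=\Pr\{d(U,(j,Y_j))=X\}$. Then $I(X;U|Y)=\sum_j\Pr\{T=j\}I_j$.

\emph{Finite states.} For $j\in[J]$, let $M_j$ be the largest $i\in[j]$ with $d(U,(i,Y_i))=X$, or $0$ if there is none. It is at least the number of such $i$, so $\E M_j\ge s_1+\cdots+s_j$. Given $(U,Y_j)$, the value of $M_j$ and the bits $A_{M_j+1},\ldots,A_j$ determine $Y_{M_j}$, and hence $X$. So $H(X|U,Y_j)\le\log(J+1)+j-\E M_j$. Since $H(X|Y_j)=j$,
\begin{equation}
I_j\ge s_1+\cdots+s_j-\log(J+1).\label{finite}
\end{equation}

\emph{State $\infty$.} Let $U'=(U,V)$. Since $V$ is independent of $(W,A,B)$, we have $U'-(W,A)-B$, and
\[
I_\infty=I(V;U|B)+I(W,A;U'|B).
\]
By Fano's inequality, the first term is at least $\nu s_\infty-1$. By Lemma~\ref{lem:round}, the second satisfies
\begin{align*}
I(W,A;U'|B)&=I(W,A;U')-I(B;U')\\
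&\ge I(W,A;U')-I(W;U')-6\\
&=I(A;U|W,V)-6=I_J-6.
\end{align*}
Hence $I_\infty\ge\nu s_\infty+I_J-7$.

Averaging over $T$, and using (\ref{finite}) and (\ref{hazard}), we obtain
\begin{align*}
I(X;U|Y)&\ge\sum_{i=1}^Js_i\Pr\{T\ge i\}+q\nu s_\infty-\log(J+1)-7\\
&=\nu\Pr\{d(U,Y)=X,\ T\ne0\}-\log(J+1)-7.
\end{align*}
The last probability is at least $a-\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
Let $a$ be the maximizer in (\ref{psimax}), which is rational and larger than $D$. Put $t=\ln(a/D)$ and $\mu=a-D-tD$. Then $\mu>0$ and $\psi_c(D)=a-c\mu$. Choose
\[
\nu=\lfloor(R-2\log R)/\mu\rfloor,\qquad J=\lceil t\nu\rceil.
\]
Below, implied constants depend only on $c$ and $D$. We have $q<ae^{-J/\nu}\le D$ and $q=D-O(1/\nu)$. By (\ref{R1}), $R_1\le\nu(a-q-tq)=\nu\mu+O(1)$. Since $J=O(R)$, for large $R$,
\begin{equation}
R_1+\log J+4\le R-\log R+O(1)\le R-1.\label{slack}
\end{equation}
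Thus $D_{X|Y}(R)\le D$ for every game, and (\ref{yes}) gives $\DW(R)\le D$ for a YES instance. For a NO instance, (\ref{no}) gives
\[
\DW(cR)\ge a-\frac{cR+\log(J+1)+7}{\nu}=a-c\mu-O\Big(\frac{\log R}R\Big).
\]
For fixed $R$, the numbers $J$ and $\nu$ are constants, so the reduction takes polynomial time.
\end{proof}

\subsection{Schemes with arbitrary delay}
\begin{proof}[Proof of Theorem~\ref{th:oper}]
Use the source from the last proof, with symbols of probability zero removed. Take $R$ so large that $C\log R/R\le\epsilon/4$. Note that $J$ and $D-q>0$ do not depend on the game. Choose $k\ge4$ so that
\[
4(J+3)^2/k+2^{2-k/2}\le(D-q)/2.
\]
Suppose that an efficient scheme with the stated property exists. Run it with the DMC $P_{Y|X}$, on a sequence $X^n$ drawn i.i.d.\ from $P_X$. Here $n$ is a sufficiently large multiple of $k$, polynomial in the size of the game.

For a NO instance, apply the WZ converse for each value of the scheme's randomness. The expected distortion is at least $\DW(cR)\ge\psi_c(D)-\epsilon/4$.

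For a YES instance, (\ref{yes}) and (\ref{slack}) give $H(Z|Y)\le R-1$. Apply Lemma~\ref{lem:bin} to $k$ independent copies of $(Z,Y)$, with $\eta=\frac12$, $N_1=\lceil k(R-\frac12)\rceil$ and $N_2=\lfloor kR\rfloor-N_1\ge k/2-2$. Some fixed matrix then yields a code in $\mathcal F_k^{WZ}(R)$ whose expected distortion on the memoryless source is at most $(D+q)/2<D$. Its distortion on $X^n$ is an average of $n/k$ i.i.d.\ variables in $[0,1]$. Once $n$ exceeds a constant, this average is at most $D$ with probability at least $1-\epsilon/4$. So the expected distortion of the scheme is at most $\psi_c(D)-3\epsilon/4$.

The source, the channel and the scheme can all be simulated in randomized polynomial time, with negligible sampling error. Averaging the observed distortion over $O(\epsilon^{-2})$ runs distinguishes the two cases with probability at least $2/3$. By Fact~\ref{f:games}, $\mathrm{NP}\subseteq\mathrm{BPP}$.
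\end{proof}

\noindent\textbf{Remark.} The restriction to polynomial $n$ is necessary. For exponentially long sequences, an exhaustive search over $\mathcal F_k^{WZ}(R)$ takes time polynomial in $n$.

\section{The Lagrangian cost and general distortion measures}
\subsection{The Lagrangian cost}
For variable-rate coding, \cite{RM} measures performance by the distortion plus $\delta$ times the rate. The corresponding single-letter optimum is $\mathcal L(\delta)=\min_{R\ge0}[\DW(R)+\delta R]$.

\begin{corollary}
For every source and every $\delta>0$, the encoders of Theorem~\ref{th:single} satisfy
\[
\mathcal L(\delta)\le\min_j(p_j+\delta H_j)\le\frac e{e-1}\,\mathcal L(\delta)+3\delta.
\]
Fix $\epsilon>0$ and $C\ge0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, given $P_{XY}$ and $\delta$, always returns a number between $\mathcal L(\delta)$ and $(\frac e{e-1}-\epsilon)\mathcal L(\delta)+C\delta$.
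\end{corollary}
\begin{proof}
Let $c=e/(e-1)$. Taking $t=1$ in (\ref{psimin}) gives $\psi_c(D)\le cD$. Apply (\ref{lagr}) at the pair $(R,D)$ that attains $\mathcal L(\delta)$, and note that $c+1<3$.

For the hardness, use Lemma~\ref{lem:source} with $a=1$, $\nu=J$ and $\delta=1/J$. As $J\to\infty$, we have $q\to1/e$, and $\delta R_1=1-2q$. YES instances have $\mathcal L(\delta)\le1-1/e+o(1)$, and NO instances have $\mathcal L(\delta)\ge1-o(1)$. Also $C\delta=o(1)$. A large constant $J$ gives the claim.
\end{proof}

\subsection{General distortion measures}
The schemes of \cite{RM} extend to every bounded distortion measure. When the reference is the WZ function, even a very weak guarantee becomes NP-hard for general measures.

\begin{theorem}
Fix $c\ge1$ and $\epsilon\in(0,\frac12)$. There are arbitrarily large $R$ for which the following is NP-hard. Given a source and a symmetric distortion measure $\rho:\cX\times\cX\to\{0,1\}$ with $\rho(x,x)=0$, distinguish $\DW(R)\le\epsilon$ from $\DW(cR)\ge1-\epsilon$.
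\end{theorem}
\begin{proof}
Let $r=\lceil\ln(1/\epsilon)\rceil$, $M=\lceil(2c+1)r/\epsilon\rceil$ and $N=Mr$. Take any $J$ so large that $N(\log(J+1)+7)\le rJ$, and let $R=2rJ$. The source consists of $N$ independent copies $(X_i,Y_i)$ of the pair in Subsection 4.3, with $a=1$ and $\nu=MJ$. Let $\rho(x^N,\hat x^N)$ be $0$ if $x_i=\hat x_i$ for at least one $i$, and $1$ otherwise.

For a YES instance, note that $q\le e^{-1/M}$ and $R_1\le J\Pr\{T<\infty\}\le J/M$. Apply (\ref{yes}) to each copy. The rate is at most $N(J/M+\log J+4)\le R$, and the distortion is at most $q^N\le e^{-r}\le\epsilon$.

For a NO instance, let $U-X^N-Y^N$ have rate at most $cR$, and let $\hat X^N=d(U,Y^N)$ have distortion $\Delta$. Put $U_i=(U,(Y_j)_{j\ne i})$. Then $U_i-X_i-Y_i$, and $\hat X_i$ is a function of $(U_i,Y_i)$. By subadditivity of entropy and (\ref{no}),
\begin{align*}
cR&\ge I(X^N;U|Y^N)\ge\sum_i\big[H(X_i|Y_i)-H(X_i|U,Y^N)\big]=\sum_iI(X_i;U_i|Y_i)\\
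&\ge\nu\sum_i\Pr\{\hat X_i=X_i\}-rJ\ge MJ(1-\Delta)-rJ.
\end{align*}
Hence $1-\Delta\le(2c+1)r/M\le\epsilon$. Since $N$ is a constant, the reduction takes polynomial time.
\end{proof}

\end{document}
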